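# A Return-Time Design for Differentially Private Randomized Experiments With Unknown Types of Cheaters

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized response lets participants in a randomized controlled trial (RCT) keep their outcomes private. But some participants, called cheaters, do not follow its instructions. Kancharla and Kang (2021) proposed a design intended to identify the average treatment effect among non-cheaters. We show that their identification theorem fails under its stated assumptions. We then give a design that reaches its conclusion without blinding and without a list of possible cheating patterns. Non-cheaters answer one question at the usual privacy level. A participant who disobeys an instruction is questioned until he or she disobeys again. If cheaters behave in a stationary way across rounds, these extra answers cancel the bias from all cheaters, including those who were never caught. Among memoryless cheaters, the design handles the largest class that any single-answer design can handle, and a two-answer version handles the largest class that any design can handle. We also determine the minimax error over adaptive designs, up to universal constants, for every sample size, privacy level, and bound on the distribution of cheating rates. One estimator with no tuning parameters attains it.

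## 1 Introduction

### 1.1 Motivation: Private Experiments With Participants Who Ignore the Protocol

When the outcome of an RCT is sensitive, the investigator can collect it by randomized response (Warner, 1965). In the forced randomized response (FRR; Fox and Tracy, 1986), a private die roll tells the participant to report 0, report 1, or report the truth. The report is locally differentially private, and the average treatment effect (ATE) can be recovered if everyone obeys the die.

In practice, some participants refuse to give an incriminating answer, some answer at random, and some make occasional mistakes. In an unblinded trial, their behavior may also depend on the treatment. Kancharla and Kang (2021) call such participants cheaters and propose the robust, private RCT (RP-RCT). Their main result, Theorem 2, asserts that the RP-RCT identifies the proportion of cheaters and the ATE among non-cheaters whenever cheaters' answers do not depend on treatment. This paper asks for which cheaters these two quantities can be identified, and at what statistical cost.

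### 1.2 Review of Existing Approaches to Cheating

One approach specifies a few cheating patterns and estimates their frequencies. Clark and Desharnais (1998) use two subsamples to correct for respondents who always say "no," and Feth et al. (2017) treat further fixed patterns. For crosswise designs, Atsusaka and Stevenson (2023) correct for random answering, Cruyff et al. (2024) correct for one constant answer, and Sayed et al. (2024) correct for both with the help of a control question. These corrections rely on the list of patterns being right.

A second approach treats cheaters as adversarial contamination (Cheu et al., 2021; Li et al., 2023). It needs no list, but its error does not vanish when the fraction of cheaters is fixed. Cryptographic protocols can force participants to add the correct noise (Ambainis et al., 2004; Sun et al., 2026), but they do not remove the cheaters' inputs. When everyone follows the mechanism, Ohnishi and Awan (2023) give rate-optimal locally private estimators of the ATE.

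### 1.3 Our Contributions

We first show that the RP-RCT does not identify its target, even when the only cheaters are coin flippers (Proposition 1). We then propose the *return-time RCT* (RT-RCT) and prove three main results.

1. **Identification.** The RT-RCT identifies both quantities for all stationary cheaters who eventually disobey a forced prompt (Theorem 2). Their behavior may differ from person to person and depend arbitrarily on treatment, outcomes, and covariates.
2. **Sharpness.** For memoryless cheaters, we give necessary and sufficient conditions for identification, both by single-answer designs and by arbitrary designs (Theorem 3).
3. **Optimal estimation.** The plug-in estimator is minimax up to universal constants, among all adaptive private designs and simultaneously over all bounds on the cheating rates (Theorem 5).

We also give a variant that needs no stationarity (Theorem 6).

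Several ingredients are classical. The identity behind Theorem 2 is the recurrence formula of Kac (1947). For memoryless cheaters, it combines inverse sampling (Haldane, 1945) with inverse probability weighting (Horvitz and Thompson, 1952). Revisiting only the units with an initial detection is the conditional occupancy design of Specht et al. (2017). Theorem 3(c) parallels the non-identifiability result of Link (2003) for capture–recapture. Lee and Valiant (2021) solve a related adaptive problem, without privacy, for two populations of coins separated by a gap; we need no gap. Our contribution is the private design built from these ideas, the characterization of the cheaters it can remove, and the matching error bounds. All proofs are in the supplementary materials at the end of the paper.

## 2 Setup, Review, and Types of Cheaters

### 2.1 Review: Potential Outcomes and Forced Randomized Response

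Participants are i.i.d., and we drop their index $i$ when possible. Each has covariates $X$, binary potential outcomes $Y(0),Y(1)$, and an unobserved cheater status $C\in\{0,1\}$. The treatment is $A\in\{0,1\}$, with $\delta=\Pr(A=1)\in(0,1)$, and the outcome is $Y=Y(A)$. The targets are
$$
\lambda=\Pr(C=1),\qquad \tau_{\rm H}=\mu_1-\mu_0,\qquad\text{where }\mu_a=E[Y(a)\mid C=0].
$$

Fix $r\in(0,1/2)$ and let $\kappa=1-2r$. An FRR prompt equals $0$, $1$, or $2$ with probabilities $r$, $r$, and $\kappa$. Prompts 0 and 1 are *forced* and mean "report 0" and "report 1." Prompt 2 means "report $Y$." Non-cheaters obey every prompt. A participant's record is $\epsilon$-*differentially private* if changing $Y$ changes the probability of every event by a factor of at most $e^\epsilon$.

### 2.2 Violations and Memoryless Cheaters

Let $P_1,P_2,\ldots$ be i.i.d. FRR prompts. Let $\widetilde Y_j\in\{0,1\}$ be the answer the participant would give in round $j$ if the interview lasted that long. A *violation* is a disobeyed forced prompt:
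$$
V_j=\mathbf 1\{P_j\in\{0,1\},\ \widetilde Y_j\ne P_j\}.
$$
Our identification theorem allows dependence between rounds. The following special case describes the familiar kinds of cheating.

**Definition 2.1 (Memoryless cheater).** A memoryless cheater has a latent *type* $\theta(a)\in[0,1]^3$ for each arm $a$. Write $\theta(A)=(\theta_0,\theta_1,\theta_2)$. Given the type and the past, the cheater answers 1 to prompt $p$ with probability $\theta_p$. The *violation rate* is
$$
\rho=\{\theta_0+(1-\theta_1)\}/2 .
$$

The types may have any joint distribution with $(X,Y(0),Y(1))$. A cheater who always reports 0 has type $(0,0,0)$. A coin flipper has type $(\frac12,\frac12,\frac12)$, and a cheater who always reports $1-Y$ has type $(1-Y,1-Y,1-Y)$. All three have $\rho=1/2$. A participant who reverses each instructed answer with probability $s$ has $\rho=s$.

The types with $\rho=0$ form one edge of the cube,
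$$
\mathcal E=\{(0,1,q):0\le q\le1\}.
$$
These cheaters run the FRR faithfully on a fabricated outcome.

### 2.3 Review: What the RP-RCT Identifies

The RP-RCT splits participants at random into subsamples $S=1,2$, with FRR parameters $r\ne r'$, and collects one answer $\widetilde Y$ from each. Theorem 2 of Kancharla and Kang (2021) states that
$$
\tau_{\rm H}=\frac{E[\widetilde Y\mid A=1]-E[\widetilde Y\mid A=0]}{(1-\lambda)(1-r-r')},\qquad
\lambda=1-\frac{(1-2r')E[\widetilde Y\mid S=1]-(1-2r)E[\widetilde Y\mid S=2]}{r-r'}. \tag{1}
$$
Their assumptions (A1)–(A6) are the usual conditions on the randomizations and potential outcomes. Their (A7) is $\widetilde Y\perp A\mid S,P,C=1$, which they justify by blinding, and their (A8) is $\lambda<1$.

**Proposition 1 (Failure of Identification Under the RP-RCT).**

(a) *Suppose $\Pr(\widetilde Y=1\mid C=1,P=p,S)=q_p$ in both subsamples. Then the expression for $\lambda$ in (1) equals $\lambda(1-q_0-q_1)$.*

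(b) *There are two populations satisfying (A1)–(A8) with the same distribution of observed data, one with $(\lambda,\tau_{\rm H})=(0,1/2)$ and the other with $(\lambda,\tau_{\rm H})=(1/2,1)$.*

For memoryless cheaters, part (a) says that (1) recovers $\lambda$ only when their types lie on the edge $\{(0,0,q):0\le q\le 1\}$. This is essentially the setting of Clark and Desharnais (1998). Part (b) says that no other formula can repair the theorem.

## 3 Return-Time Randomized Controlled Trial

### 3.1 Protocol

An RT-RCT treats each participant as follows.

1. Assign the treatment $A$ at random.
2. Run one FRR round and record the answer $\widetilde Y_1$. If there is no violation, stop.
3. Otherwise, run fresh FRR rounds up to and including the next violation.

The investigator receives $(A,\widetilde Y_1,R,Z)$, where $R$ is the number of extra rounds and $Z$ is the number of 1s reported in them. Thus $R=Z=0$ if $V_1=0$, and otherwise
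$$
R=\min\{j\ge1:V_{j+1}=1\},\qquad Z=\sum_{j=1}^{R}\widetilde Y_{j+1}.
$$

Two features of the protocol are worth noting. First, there is no sample splitting, because the forced prompts that supply privacy also expose cheaters. Second, the software that rolls the die must compare the roll with the answer. This can happen on the participant's own device, and the roll is not sent to the investigator.

### 3.2 Differential Privacy Guarantee

**Theorem 1 (Differential Privacy of the RT-RCT).** *A non-cheater answers exactly one prompt, and his or her record is $\ln\{(1-r)/r\}$-differentially private.*

So a non-cheater has the same experience and the same protection as in an ordinary FRR. As in the RP-RCT, cheaters receive no guarantee. Here the point deserves extra attention, because repeated answers can reveal the outcome of someone who slipped by accident. Section 3.7 gives a variant that protects such participants.

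### 3.3 Identification of the ATE

We use the following assumptions.

- **(B1) Randomization:** the treatment, the prompt sequence, and the participant's characteristics $(X,Y(0),Y(1),C)$ are mutually independent. For memoryless cheaters, the characteristics include $\theta(0),\theta(1)$.
- **(B2) Some non-cheaters:** $\lambda<1$.
- **(B3) Stationarity:** given $C=1$ and $A$, the sequence $(V_j,\widetilde Y_j)_{j\ge1}$ is stationary.
- **(B4) Detectability:** a cheater almost surely has $V_j=1$ for some $j$.

Assumption (B1) holds by design, and (B2) is needed to define $\tau_{\rm H}$. Assumption (B3) allows arbitrary heterogeneity and serial dependence, such as attention that comes and goes. It excludes cheaters who change their behavior because the interview continues. Assumption (B4) puts no lower bound on how often a cheater disobeys. Memoryless cheaters always satisfy (B3), and they satisfy (B4) exactly when $\rho>0$ almost surely. Nothing links cheaters' answers across arms, so (A7) is not required.

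**Theorem 2 (Identification of the ATE Under the RT-RCT).** *Under (B1)–(B4), the interview ends almost surely, and for $a=0,1$,*
$$
E[R\mid A=a]=\lambda,\qquad E[\widetilde Y_1-Z\mid A=a]=(1-\lambda)(r+\kappa\mu_a). \tag{2}
$$
*Consequently,*
$$
\lambda=E[R],\qquad
\tau_{\rm H}=\frac{E[\widetilde Y_1-Z\mid A=1]-E[\widetilde Y_1-Z\mid A=0]}{(1-\lambda)(1-2r)}. \tag{3}
$$

In words, the proportion of cheaters equals the mean number of extra rounds. To see why, consider a memoryless cheater who commits a violation with probability $v$ per round. This cheater is caught with probability $v$ and then gives $1/v$ extra answers on average. The expected contribution is one extra answer, whatever $v$ is. The extra answers therefore reproduce, in expectation, the first answers of all cheaters, and subtracting $Z$ removes them. The mean interview length is $1+\lambda<2$ rounds.

### 3.4 Limits of Identification

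To show that Theorem 2 is sharp, we compare the RT-RCT with a broad class of competitors.

**Definition 3.1 (Design).** A design interviews participants one at a time. Using all earlier records, it chooses an arm and an interview rule. The rule chooses prompts from $\{0,1,2\}$ using private randomness and the answers so far. It stops after finitely many answers and outputs a record, which may be any function of its randomness and the answers.

- The design is *$\epsilon$-private* if a non-cheater's record is $\epsilon$-differentially private, given any arm and earlier records.
- It has *burden at most $m$* if a non-cheater gives at most $m$ answers in expectation, given any outcome, arm, and earlier records.
- It is *single-answer* if non-cheaters never give more than one answer.

For $\Theta\subseteq[0,1]^3$, consider the populations satisfying (B1) and (B2) whose cheaters are memoryless with types in $\Theta$. A design *handles* $\Theta$ if any two such populations that give the same distribution of records have the same $\tau_{\rm H}$.

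**Theorem 3 (Which Cheaters Can Be Removed).** *The following statements hold whether or not designs are required to be $\epsilon$-private for a given $\epsilon>0$.*

(a) *Some single-answer design handles $\Theta$ if and only if $\Theta\cap\mathcal E=\emptyset$. In that case the RT-RCT does.*

(b) *Some design handles $\Theta$ if and only if $\Theta$ contains neither $(0,1,0)$ nor $(0,1,1)$. In that case a design in which non-cheaters give two answers does.*

(c) *No design with a fixed cap on the number of answers per participant handles $[0,1]^3\setminus\mathcal E$.*

*The impossibility claims remain true when cheaters must have the same type in both arms.*

The RP-RCT formula for $\lambda$ is valid on one edge of the cube of types. The RT-RCT is valid on the whole cube except one edge, and part (a) shows that no point of that edge can be added. The design in part (b) shows each prompt twice and also counts disagreeing answers as a violation. Part (c) shows that the open-ended follow-up cannot be avoided.

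### 3.5 Difference-in-Means Estimator of the ATE

Let $n_a$ be the size of arm $a$. Let $\overline D_a$ and $\overline R_a$ be the means of $\widetilde Y_1-Z$ and $R$ in that arm. Equation (2) suggests
$$
\widehat\mu_a=\frac1\kappa\left(\frac{\overline D_a}{1-\overline R_a}-r\right),\qquad
\widehat\tau_{\rm H}=\widehat\mu_1-\widehat\mu_0 ,
$$
with $\widehat\mu_a=0$ if $n_a=0$ or $\overline R_a\ge1$. Define the residual
$$
\xi=\kappa^{-1}\{\widetilde Y_1-Z-(r+\kappa\mu_A)(1-R)\},
$$
and let $\widehat\xi$ be the same quantity with $\widehat\mu_A$ in place of $\mu_A$.

**Theorem 4 (Asymptotic Properties of $\widehat\tau_{\rm H}$).** *Under (B1)–(B4), $\widehat\tau_{\rm H}\to\tau_{\rm H}$ almost surely. If also $E[R^2]<\infty$, then $\sqrt n(\widehat\tau_{\rm H}-\tau_{\rm H})\xrightarrow{d}N(0,\sigma^2)$, where*
$$
\sigma^2=\frac1{(1-\lambda)^2}\left\{\frac{E[\xi^2\mid A=1]}{\delta}+\frac{E[\xi^2\mid A=0]}{1-\delta}\right\},
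$$
*and $\sigma^2$ is consistently estimated by*
$$
\widehat\sigma^2=\sum_{a=0}^1\frac{n}{n_a^2(1-\overline R_a)^2}\sum_{i:A_i=a}\widehat\xi_i^{\,2}.
$$
*For memoryless cheaters, $E[R^2]<\infty$ if and only if $E[\rho^{-1};C=1]<\infty$.*

Under the moment condition, Theorem 4 justifies the Wald interval $\widehat\tau_{\rm H}\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$. If there are no cheaters, then $R=Z=0$ and $\widehat\tau_{\rm H}$ is exactly the ordinary FRR estimator. In that case robustness costs nothing.

### 3.6 Cost of Data Privacy and of Cheating

The hardest cheaters to remove are those who rarely disobey. Let $F$ be any nonzero measure on $(0,1]$ with total mass at most $1/2$, and write $F(t)=F((0,t])$. Let $\mathcal M(F)$ be the set of populations whose cheaters are memoryless and satisfy, in each arm,
$$
\Pr(C=1,\ \rho\le t)\le F(t)\qquad\text{for all }t\ge0 .
$$
For $N\ge1$, define $\omega_N>0$ by
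$$
\omega_N=\int\min\left\{1,\frac{1}{N\omega_N s}\right\}dF(s). \tag{4}
$$
The solution exists and is unique, because the right side is positive, bounded, continuous, and nonincreasing in $\omega_N$.

To cover burdens above one, define the *$m$-padded* RT-RCT. It adds $m-1$ forced prompts to each round, chosen by fair coin tosses. It sets $V_j=1$ if any forced prompt in round $j$ is disobeyed, and $\widetilde Y_j$ remains the answer to the FRR prompt. The case $m=1$ is the RT-RCT itself.

**Theorem 5 (Minimax Error).** *For all integers $n,m\ge1$, all $\epsilon>0$, and every $F$ as above, let*
$$
\Delta=\min\left\{1,\frac{1}{\sqrt n\,\tanh(\epsilon/2)}\right\}+\omega_{nm}.
$$
*Then*
$$
\frac{\Delta}{64}\le\inf\ \sup_{\mathcal M(F)}E|\widehat\tau-\tau_{\rm H}|\le128\,\Delta,
$$
*where the infimum is over all $\epsilon$-private designs with $n$ participants and burden at most $m$, and all estimators $\widehat\tau$. The upper bound holds for the $m$-padded RT-RCT with $\delta=1/2$ and $r=\max\{1/4,(1+e^\epsilon)^{-1}\}$, using $\widehat\tau_{\rm H}$ with each $\widehat\mu_a$ clipped to $[0,1]$.*

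We make three remarks. First, the costs of privacy and cheating add, and $\omega_{nm}$ does not involve $\epsilon$. Second, our design and estimator do not use $F$, whereas the competitors may know $F$ and may question caught cheaters for as long as they like. Third, (4) gives explicit rates. If $F$ puts mass $1/2$ at $\eta$, then $\omega_n=\min\{1/2,(2n\eta)^{-1/2}\}$. If $F(t)=t^\gamma/2$ on $[0,1]$, then
$$
\omega_n\asymp
\begin{cases}
n^{-1/2}, & \gamma>1,\\
(\log n/n)^{1/2}, & \gamma=1,\\
n^{-\gamma/(1+\gamma)}, & 0<\gamma<1.
\end{cases}
$$
For fixed $F$, $m$, and $\epsilon$, the rate $n^{-1/2}$ is attainable if and only if $\int s^{-1}dF(s)<\infty$. The moment condition in Theorem 4 is therefore a feature of the problem and not only of our estimator.

### 3.7 Cheaters Who React to the Interview

Stationarity can be dropped if non-cheaters are occasionally asked extra questions. We use randomized truncation, as in Rhee and Glynn (2015).

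After the first FRR answer, give every participant $K$ forced prompts chosen by fair coin tosses. The number $K\ge0$ is not announced and is independent of everything else, including the potential answers. Require $G(j)=\Pr(K\ge j)>0$ for all $j\ge1$. Let $T$ be the index of the first such prompt that the participant would disobey. Define the observable quantities
$$
R^*=\frac{\mathbf 1\{T\le K\}}{G(T)},\qquad Z^*=R^*\widetilde Y_1,
$$
with $R^*=0$ if $T=\infty$.

**Theorem 6 (Identification Without Stationarity).** *Assume (B1), (B2), and that $T<\infty$ almost surely for cheaters. Then (2) and (3) hold with $(R^*,Z^*)$ in place of $(R,Z)$. The record is $\ln\{(1-r)/r\}$-differentially private for non-cheaters, and also for participants who reverse answers at times independent of their outcome and prompts.*

For $0<\eta\le1$, the choice $G(j)=\eta/\{j(j+1)\}$ gives $E[K]=\eta$. The added mean burden can thus be arbitrarily small, and no software needs to see the die. We do not claim that this variant attains the bound in Theorem 5.

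## 4 Illustration With Five Kinds of Cheaters

Take $\lambda=0.3$, $\tau_{\rm H}=0.4$, and $\delta=1/2$, and suppose that treatment does not affect the cheaters' true outcomes. Table 1 compares formula (1), using $r=0.1$ and $r'=0.3$, with formula (3). The entries are population values, so the errors persist at any sample size. The first four rows satisfy the assumptions of Kancharla and Kang (2021).

| Cheaters' behavior | Type | RP-RCT $(\lambda,\tau_{\rm H})$ | RT-RCT $(\lambda,\tau_{\rm H})$ |
|---|---|---|---|
| Always report 0 | $(0,0,0)$ | (0.30, 0.40) | (0.30, 0.40) |
| Refuse half of the forced 1s | $(0,\frac12,Y)$ | (0.15, 0.33) | (0.30, 0.40) |
| Flip a coin | $(\frac12,\frac12,\frac12)$ | (0.00, 0.28) | (0.30, 0.40) |
| Always report 1 | $(1,1,1)$ | (−0.30, 0.22) | (0.30, 0.40) |
| Report their treatment arm | $(A,A,A)$ | (0.00, 0.78) | (0.30, 0.40) |

*Table 1: Values Returned by the Two Identification Formulas.*

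## 5 Conclusion and Discussion

Questioning a caught cheater until the next violation identifies the ATE among non-cheaters, at no cost to the non-cheaters' privacy or time. For memoryless cheaters, no single-answer design handles more types, and no private design with the same burden improves the worst-case error by more than a constant factor.

Some limitations remain. The constants in Theorem 5 are not sharp. Cheater status is assumed to be unaffected by treatment, as in Kancharla and Kang (2021), although the manner of cheating may change. A participant who consistently follows the protocol with a false outcome cannot be removed by any design. Finally, we have not tested the design in the field. Where stationarity is doubtful or accidental slips must stay private, the variant in Section 3.7 is the safer choice.

## Supplementary Materials

### A.1 Proof of Proposition 1

(a) Let $M_p=\Pr(\widetilde Y=1\mid P=p,S)$, which is the same in both subsamples. Then $M_0=\lambda q_0$ and $M_1=1-\lambda+\lambda q_1$. Also,
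$$
E[\widetilde Y\mid S=1]=r(M_0+M_1)+(1-2r)M_2,
$$
and the same holds for $S=2$ with $r'$. Since $(1-2r')r-(1-2r)r'=r-r'$, the expression in (1) equals $1-M_0-M_1=\lambda(1-q_0-q_1)$.

(b) Here and in all later constructions, the covariates are constant. In the first population nobody cheats, and $\Pr\{Y(a)=1\}=1/4+a/2$. In the second, everyone has $Y(a)=a$, and half the participants report a fair coin toss. Both satisfy (A1)–(A8). In arm $a$ of a subsample with any parameter $r$, the probabilities of reporting 1 agree:
$$
r+(1-2r)\left(\tfrac14+\tfrac a2\right)=\tfrac12\{r+(1-2r)a\}+\tfrac14 . \qquad\square
$$

### A.2 Proof of Theorem 1

A non-cheater has $V_1=0$, so the record is $(A,\widetilde Y_1,0,0)$. Under either outcome, each value of $\widetilde Y_1$ has probability $r$ or $1-r$. $\square$

### A.3 Proof of Theorem 2

We use the following form of Kac's formula and include its proof.

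**Lemma A.1.** *Let $(V_j,W_j)_{j\ge1}$ be stationary with values in $\{0,1\}\times[0,1]$, and suppose that almost surely some $V_j$ equals 1. Define $R$ as in Section 3.1. Then $E\sum_{j=1}^R W_{j+1}=E[W_1]$.*

*Proof.* Let $b_0=E[W_1]$ and $b_j=E[W_{j+1}\mathbf 1\{V_1=\cdots=V_j=0\}]$. Then
$$
0\le b_j\le\Pr(V_1=\cdots=V_j=0)\to0 .
$$
By stationarity, $b_{j-1}=E[W_{j+1}\mathbf 1\{V_2=\cdots=V_j=0\}]$, where the condition is empty for $j=1$. Since $\{R\ge j\}=\{V_1=1,\ V_2=\cdots=V_j=0\}$, we get
$$
E[W_{j+1}\mathbf 1\{R\ge j\}]=b_{j-1}-b_j .
$$
Summing over $j\ge1$ proves the claim. $\square$

If $\lambda>0$, apply the lemma conditionally on $C=1$ and $A=a$. Taking $W_j=1$ gives $E[R\mid C=1,A=a]=1$, so $R$ is almost surely finite. Taking $W_j=\widetilde Y_j$ gives $E[\widetilde Y_1-Z\mid C=1,A=a]=0$.

Non-cheaters have $R=Z=0$. By (B1), $E[\widetilde Y_1\mid C=0,A=a]=r+\kappa\mu_a$ and $\Pr(C=1\mid A=a)=\lambda$. Averaging over $C$ gives (2), and (3) follows by (B2). $\square$

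### A.4 Proof of Theorem 3

*Sufficiency.* In (a), apply Theorems 1 and 2 with $r=(1+e^\epsilon)^{-1}$.

In (b), show each round's prompt twice and let $\widetilde Y_j$ be the first of the two answers. Set $V_j=1$ if a forced prompt is disobeyed or the two answers differ. A non-cheater gives two answers and produces the same record as before, so privacy is unchanged. Given a cheater's type, the rounds are i.i.d. and
$$
\Pr(V_j=1\mid\theta)\ge2r\rho+2\kappa\theta_2(1-\theta_2).
$$
This is positive except at $(0,1,0)$ and $(0,1,1)$. The proof in Section A.3 then applies without change.

*Necessity.* Suppose $(0,1,q)\in\Theta$. Consider two populations, each with half its members being non-cheaters with $Y(a)=a$.

- In the first, the other half are cheaters of type $(0,1,q)$ in both arms. Then $\tau_{\rm H}=1$.
- In the second, the other half are non-cheaters with $Y(0)=Y(1)\sim\text{Bernoulli}(q)$. Then $\tau_{\rm H}=1/2$.

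The joint distribution of an interview rule's randomness and the first answer is the same in both. A single-answer rule stops by then in the second population, and hence also in the first. So the records have the same distribution, which proves (a). If $q\in\{0,1\}$, the two populations answer every sequence of prompts in the same way, which proves (b).

*Part (c).* Call a participant an *$s$-flipper* if $Y(0)=Y(1)=0$ and each instructed answer is reversed independently with probability $s$. For $s>0$, this is a cheater of type $(s,1-s,s)$ in both arms, with $\rho=s$. A 0-flipper is a non-cheater.

Let $k\ge1$ be the cap. Let $\nu_+$ put mass $2^{-k}\binom{k+1}{l}$ at $l/(k+1)$ for each even $l\in\{0,\ldots,k+1\}$, and let $\nu_-$ do the same for odd $l$. Both are probability measures. They give the same integral to every polynomial of degree at most $k$, because the $(k+1)$th finite difference of such a polynomial is zero.

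In population $\pm$, half the participants are non-cheaters with $Y(a)=a$, and half are $s$-flippers with $s\sim\nu_\pm$. The probability of any pattern of reversals in $k$ answers is a polynomial in $s$ of degree at most $k$. The records therefore have the same distribution in both populations. But $\nu_+\{0\}=2^{-k}$ and $\nu_-\{0\}=0$, so the two values of $\tau_{\rm H}$ are $(1+2^{-k})^{-1}$ and $1$. $\square$

### A.5 Proof of Theorem 4

We have $0\le Z\le R$ and $E[R]=\lambda<1$. The strong law and (2) give consistency.

By (2), $E[\xi\mid A]=0$. Whenever $n_a>0$ and $\overline R_a<1$,
$$
\widehat\mu_a-\mu_a=\frac{\sum_{i:A_i=a}\xi_i}{\sum_{i:A_i=a}(1-R_i)}. \tag{5}
$$
If $E[R^2]<\infty$, then $E[\xi^2]<\infty$, and Slutsky's theorem gives
$$
\sqrt n(\widehat\tau_{\rm H}-\tau_{\rm H})=\frac1{\sqrt n}\sum_{i=1}^n\frac{\xi_i}{1-\lambda}\left(\frac{A_i}{\delta}-\frac{1-A_i}{1-\delta}\right)+o_p(1).
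$$
The central limit theorem yields the stated limit. The estimator $\widehat\sigma^2$ is a continuous function of $n_a/n$ and the within-arm first and second sample moments of $(\widetilde Y_1-Z,R)$, so it is consistent.

For a memoryless cheater, let $v=\Pr(V_1=1\mid\theta)$. Then $R$ is zero with probability $1-v$ and is otherwise geometric with mean $1/v$. Hence
$$
E[R\mid\theta]=1,\qquad E[R^2\mid\theta]=(2-v)/v. \tag{6}
$$
The last claim follows from $v=2r\rho$. $\square$

### A.6 Proof of Theorem 5

Write $\omega=\omega_{nm}$, $t=1/(nm\omega)$, and $g(s)=\min\{1,t/s\}$. Equation (4) gives
$$
\int g\,dF=\omega,\qquad F(t)\le\omega,\qquad \int g(s)^2s\,dF(s)\le t\omega=\frac1{nm}. \tag{7}
$$

#### A.6.1 Upper bound

The padded design has burden $m$. It is $\epsilon$-private by the argument in Section A.2, and it satisfies (2), (5), and (6). Our choice of $r$ gives $\frac12\tanh(\epsilon/2)\le\kappa\le\frac12$. Since $2r\ge1/2$,
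$$
v=1-(1-2r\rho)(1-\rho)^{m-1}\ge1-e^{-m\rho/2}\ge\frac{m\rho}{2+m\rho}.
$$
So (6) gives $E[R^2\mid\theta]\le1+4/(m\rho)$. Also, $v\ge2r\rho$.

For an integrable variable $W$ attached to one participant, let
$$
\|W\|=E\left|\frac1n\sum_{i=1}^nW_i-E[W]\right| .
$$
This is a seminorm, and $\|W\|\le\min\{2E|W|,\sqrt{E[W^2]/n}\}$. Fix an arm $a$ and let $I=\mathbf 1\{A=a\}$.

*Step 1: the return time.* Let $f$ be a function of the type with $|f|\le1$. Recall that $R=0$ for non-cheaters. By (6) and (7),
$$
E[IR\,\mathbf 1\{\rho\le t\}]\le F(t)\le\omega .
$$
Because $g$ is nonnegative and nonincreasing, the definition of $\mathcal M(F)$ implies $E[g(\rho);C=1\mid A=a]\le\int g\,dF$. On $\{\rho>t\}$ we have $1/\rho=g(\rho)/t$. Therefore
$$
E[IR^2\,\mathbf 1\{\rho>t\}]\le1+\frac{4\omega}{mt}=1+4n\omega^2 .
$$
Using the first-moment bound on $\{\rho\le t\}$ and the second-moment bound on $\{\rho>t\}$, we obtain
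$$
\|IfR\|\le4\omega+n^{-1/2}. \tag{8}
$$

*Step 2: the residual.* For a cheater, define
$$
\bar y=r\theta_0+r\theta_1+\kappa\theta_2,\qquad b=r(\theta_0+\theta_1-1),\qquad
M=\sum_{j\ge1}\mathbf 1\{R\ge j\}(\widetilde Y_{j+1}-\bar y).
$$
Then $Z=M+\bar yR$, and in arm $a$,
$$
\xi=\frac{\widetilde Y_1-r-\kappa\mu_a}{\kappa}-\frac M\kappa-\frac{bR}{\kappa}-(\theta_2-\mu_a)R .
$$
For non-cheaters, the last three terms are taken to be zero.

The first numerator is at most 1 in absolute value. The event $\{R\ge j\}$ depends only on the first $j$ rounds, so the summands of $M$ are orthogonal given $\theta$. Thus $E[M^2\mid\theta]\le E[R\mid\theta]/4=1/4$. Since $|b|\le2r\rho\le v$, (6) gives $E[b^2R^2\mid\theta]\le v(2-v)\le1$. We apply (8) to the last term, and again with $f=1$, to get
$$
\|I\xi\|+\|I(1-R)\|\le\frac{5}{2\kappa\sqrt n}+\frac3{\sqrt n}+8\omega\le\frac4{\kappa\sqrt n}+8\omega .
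$$

*Step 3: the ratio.* Let $\overline\xi=(2/n)\sum_iI_i\xi_i$ and $\overline H=(2/n)\sum_iI_i(1-R_i)$. Their means are $0$ and $1-\lambda\ge1/2$.

If $\overline H\ge1/4$, then (5) bounds the error of the clipped $\widehat\mu_a$ by $4|\overline\xi|$. Otherwise the error is at most $1\le4|\overline H-(1-\lambda)|$. The expected error in arm $a$ is therefore at most $8\{\|I\xi\|+\|I(1-R)\|\}$. Adding the two arms gives
$$
\frac{64}{\kappa\sqrt n}+128\omega\le128\left\{\frac1{\sqrt n\tanh(\epsilon/2)}+\omega\right\}.
$$
The error is also at most 2, which completes the upper bound.

#### A.6.2 Lower bound

We use Le Cam's two-point method. Suppose the records from two populations have Kullback–Leibler (KL) divergence at most $1/2$, and their values of $\tau_{\rm H}$ differ by $d$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two risks of any estimator then sum to at least $d/2$, so one of them is at least $d/4$.

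By the chain rule, it suffices to bound each record's divergence given the earlier records and the arm. We bound KL divergence by $\chi^2$ divergence.

*Step 1: privacy.* This step is standard (Duchi et al., 2018). Let
$$
u=\tfrac12\min\{1,1/(\sqrt n\tanh(\epsilon/2))\}.
$$
Compare two populations with no cheaters and $Y(0)=0$, in which $\Pr\{Y(1)=1\}$ is $1/2$ or $(1+u)/2$. Control records have the same distribution in both.

Let $q_y$ be the density of a treated record under outcome $y$. Privacy gives $|q_1-q_0|\le\tanh(\epsilon/2)(q_1+q_0)$. The likelihood ratio between the populations is $1+u(q_1-q_0)/(q_1+q_0)$. So the total KL divergence is at most $nu^2\tanh^2(\epsilon/2)\le1/4$. Since $d=u/2$, the worst-case risk is at least
$$
\frac1{16}\min\left\{1,\frac1{\sqrt n\tanh(\epsilon/2)}\right\}. \tag{9}
$$

*Step 2: cheating.* Population 0 consists of three groups:

- non-cheaters with $Y(a)=a$, with mass $1/4$;
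- $s$-flippers with $s>0$, distributed according to the measure $F$;
- 0-flippers, with the remaining mass $3/4-F(1)\ge1/4$.

Population 1 replaces $dF$ by $(1-g/3)\,dF$ and adds the removed mass $\omega/3$ to the 0-flippers. Both populations belong to $\mathcal M(F)$. With $h=1-F(1)$, we have $h+\omega/3\le1$, so
$$
d=\frac1{4h}-\frac1{4(h+\omega/3)}\ge\frac{\omega}{12}.
$$

Fix the earlier records and the arm, and let $U$ be the rule's private randomness. Let $L=L(U)$ be the number of answers the rule would collect from a non-cheater with outcome 0. Then $E[L]\le m$. Give the investigator $U$, together with the knowledge of which of the following cases occurred.

1. The participant belongs to the first group.
2. The participant is a flipper with no reversal in the first $L$ answers.
3. The participant is a flipper with a reversal in the first $L$ answers. In this case, also reveal $s$ and the entire sequence of reversals.

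This information determines the record, so its divergence is at least that of the record.

Condition on $U$ and put $\phi(s)=1-(1-s)^L\le Ls$. Case 1 has the same probability in both populations. Case 2 has probability $\pi=3/4-\int\phi\,dF\ge1/4$ in population 0 and $\pi+\frac13\int g\phi\,dF$ in population 1. In case 3, the measures of $s$ are $\phi\,dF$ and $(1-g/3)\phi\,dF$, and the reversals have the same distribution given $s$. Therefore
$$
\chi^2=\frac{\left(\int g\phi\,dF\right)^2}{9\pi}+\frac19\int g^2\phi\,dF
\le\frac13\int g^2\phi\,dF\le\frac{L}{3nm}.
$$
The first inequality uses Cauchy–Schwarz with $\int\phi\,dF\le1/2$, and the second uses (7).

Averaging over $U$ and summing over participants bounds the KL divergence by $1/3$. The worst-case risk is thus at least $\omega/48$. Together with (9), this shows that $\Delta$ is at most $16+48=64$ times the worst-case risk. $\square$

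#### A.6.3 The rates in Section 3.6

Equation (4) can be written as
$$
N\omega_N^2=\int\min\{N\omega_N,1/s\}\,dF(s).
$$
At the trial value $\omega_1/\sqrt N$, the right side of (4) is at least $\omega_1/\sqrt N$. Hence $\omega_N\ge\omega_1/\sqrt N$ and $N\omega_N\to\infty$. It follows that $N\omega_N^2\to\int s^{-1}dF(s)$, which gives the criterion for the rate $n^{-1/2}$.

For $F(t)=t^\gamma/2$, the integral $\int\min\{1,t/s\}\,dF(s)$ has order $t$, $t\log(1/t)$, or $t^\gamma$ as $t\to0$, according to whether $\gamma>1$, $\gamma=1$, or $\gamma<1$. Substituting $t=1/(n\omega_n)$ gives the three displayed rates.

### A.7 Proof of Theorem 6

Condition on everything except $K$. If $T<\infty$, the conditional mean of $R^*$ is $G(T)/G(T)=1$, and otherwise it is zero. It therefore equals $C$ almost surely. Hence $E[R^*\mid A=a]=\lambda$ and
$$
E[\widetilde Y_1-Z^*\mid A=a]=E[(1-C)\widetilde Y_1\mid A=a]=(1-\lambda)(r+\kappa\mu_a).
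$$
For the participants named in the privacy claim, the record is a function of one correctly generated FRR answer and of independent randomness that does not involve $Y$. Post-processing preserves differential privacy. $\square$
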